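\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=0.95in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ss}{\mathsf{S}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Observation times and Schr\"odinger potentials]{Intermediate observation times and minimax rates for the Schr\"odinger bridge problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately the Schr\"odinger potentials of a diffusion in $\R^d$, $d\ge2$, can be recovered from $N$ simulated forward and reverse trajectories. For transition densities of smoothness $\beta$, Belomestny and Schoenmakers obtained the exponent $\beta/(2\beta+d)$ and showed that it is optimal for samples of endpoints. We show that the same trajectories support a polynomially faster rate. With $m$ intermediate observation times for each direction, the minimax risk in the Hilbert metric has exact order $(\log N/N)^{\beta/(2\beta+d_m)}$, where $d_m=d-2+2/\sum_{i=0}^m(d/2)^i$. For $d\ge3$, continuous observation lowers the effective dimension by exactly two, and $\log\log N/\log(d/2)+O(1)$ times per direction are necessary and sufficient for this gain. The gain requires the reverse process: forward trajectories alone cannot improve on the endpoint rate, even when they are observed continuously. All lower bounds allow adaptively chosen starting points.
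\end{abstract}

\maketitle

\section{Introduction}

The Schr\"odinger bridge problem asks for the law on path space that has prescribed initial and terminal densities $\rho_0,\rho_1$ and is closest in relative entropy to a reference Markov process $X$, see \cite{Leo}. If $X$ has transition density $q(s,x;t,y)$, the solution has the same bridges as $X$ and the endpoint density $\nu_0(x)q(0,x;1,z)\nu_1(z)$. For a diffusion, the equations for the potentials $\nu_0,\nu_1$ take the form
\begin{equation}\label{eq:system}
\rho_0(x)=\nu_0(x)\,\E[\nu_1(X_1)\mid X_0=x],\qquad
\rho_1(z)=\nu_1(z)\,\E[\nu_0(Y_1)\mathcal Y_{0,1}\mid Y_0=z],
\end{equation}
where $(Y,\mathcal Y)$ is the weighted reverse process of Milstein, Schoenmakers and Spokoiny \cite{MSS}.

Belomestny and Schoenmakers \cite{BS} proposed to solve \eqref{eq:system} by a Picard iteration in which both expectations are replaced by kernel regressions on simulated trajectories. For $q$ of H\"older smoothness $\beta\in(1,2]$ they state the rate $N^{-\beta/(2\beta+d)}$ in the Hilbert metric, together with a lower bound of the same order for estimators based on independent copies of $(X_0,X_1)$. However, simulating a diffusion produces a whole trajectory, and the algorithm of \cite{BS} also has reverse trajectories at its disposal. Neither is covered by that lower bound. We determine how much this additional information is worth.

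The following heuristic shows why a gain is possible. Instead of regressing once from time $1$ to time $0$ with bandwidth $\delta$, regress backwards along a grid $0=t_0<t_1<\dots<t_{m+1}=1$. The responses in the step from $t_{j+1}$ to $t_j$ have conditional variance of order $t_{j+1}$. The remaining steps average the error of this step over balls of radius $\sqrt{t_j}$. Its contribution to the final variance should therefore be
\[
\frac{t_{j+1}}{N\,(t_j\vee\delta^2)^{d/2}}.
\]
If the grid makes these $m+1$ terms equal, their common value is $1/(N\delta^{d_m})$, where
\begin{equation}\label{eq:dm}
d_m=d-2+\frac{2}{1+\frac d2+\dots+\bigl(\frac d2\bigr)^m}.
\end{equation}
Thus $d_0=d$, $d_1=d^2/(d+2)$, and $d_m$ decreases to $d_\infty=d-2$. Our main result, Theorem~\ref{thm:main}, states that $(\log N/N)^{\beta/(2\beta+d_m)}$ is the exact minimax rate, for every $\beta>1$. For example, if $\beta=d=2$, the exponent $1/3$ of \cite{BS} becomes $2/5$ with one intermediate time per direction and $3/7$ with two, and it tends to $1/2$. We also show that no gain over the endpoint rate is possible without reverse trajectories.

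Several ingredients have precedents. Backward regression is classical \cite{TVR}. Cheikhi and Russo \cite{CR} explain its advantage over direct regression, for finite chains, by the pooling of trajectories at intermediate states, and Mou \cite{Mou} shows that ellipticity reduces the statistical error of temporal difference methods for ergodic diffusions. The exponent $\beta/(2\beta+d-2)$ is known from estimation of the invariant density from one long trajectory: see Dalalyan and Rei\ss\ \cite{DR}, Strauch \cite{Str}, and Amorino and Gloter \cite{AG1}, who treat discrete observations in \cite{AG2}. Grids with geometrically varying exponents, and the accompanying $\log\log N$, occur in batched bandit problems \cite{PRCS}. Recent statistical work on Schr\"odinger potentials, such as \cite{PSNB,BNPS,Bel}, concerns the opposite situation, in which the kernel is known and the marginals are sampled.

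For an unknown, simulated reference we are not aware of an earlier minimax rate faster than that of \cite{BS}, nor of an earlier occurrence of the exponents \eqref{eq:dm}. The proofs have to overcome two difficulties. In the upper bound, an intermediate estimate may be so noisy that it inflates the variance of the next step. We avoid this by regressing its fine details with coarse bandwidths, in the manner of sparse tensor and multilevel methods \cite{Smo,Hei}. In the lower bound, a perturbation must be hidden from forward trajectories, reverse trajectories and reverse weights at once. We use a brief incompressible stirring placed in a gap of the grid.

Section~\ref{sec:model} specifies the model and Section~\ref{sec:alg} the algorithm. The results are stated in Section~\ref{sec:conv} and proved in Section~\ref{sec:proofs}. Two auxiliary lemmas are proved in the appendices.

\section{The Schr\"odinger system and the simulation model}\label{sec:model}

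Fix $d\ge2$ and $\beta=k+\alpha>1$, with $k$ an integer and $0<\alpha\le1$. We write $\|\cdot\|$ for the supremum norm on $\R^d$ and $\|\cdot\|_\beta$ for the norm of $C_b^{k,\alpha}(\R^d)$. The probability densities $\rho_0,\rho_1$ are known. They have compact supports $\Ss_0,\Ss_1\subset[-R,R]^d$ with non-empty interiors, and are bounded above and away from zero on them.

The reference process solves $dX_t=a(t,X_t)\,dt+\sigma(t,X_t)\,dW_t$ on $[0,1]$. Its coefficients are smooth and bounded together with their derivatives, and $\sigma\sigma^\top$ is uniformly elliptic. These conditions are only qualitative. The formal adjoint of the generator at time $1-s$ is a diffusion generator plus a function $c(s,\cdot)$. The reverse process $Y$ is the corresponding diffusion, and its weight is $\mathcal Y_{s,t}=\exp\int_s^tc(u,Y_u)\,du$. By \cite{MSS},
\begin{align*}
P_{s,t}f(x)&:=\int q(s,x;t,y)f(y)\,dy=\E[f(X_t)\mid X_s=x],\\
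\widetilde P_{s,t}f(y)&:=\int q(1-t,x;1-s,y)f(x)\,dx=\E[f(Y_t)\mathcal Y_{s,t}\mid Y_s=y].
\end{align*}
If $\sigma=I_d$, then $Y$ has drift $b(s,y)=-a(1-s,y)$, and $c=\dv b$.

\begin{assump}\label{ass}
For a constant $B>1$, all $0\le s<t\le1$ and all bounded measurable $f$:
\begin{enumerate}
\item[(i)] $q(s,x;t,y)\le B(t-s)^{-d/2}\exp\bigl(-\frac{|x-y|^2}{B(t-s)}\bigr)$, and $q(0,\cdot\,;1,\cdot)\ge1/B$ on $\Ss_0\times\Ss_1$;
\item[(ii)] $\max(\|P_{s,t}f\|_\beta,\|\widetilde P_{s,t}f\|_\beta)\le B(t-s)^{-\beta/2}\|f\|$;
\item[(iii)] $\int_s^t\|c(u,\cdot)\|\,du\le B\sqrt{t-s}$.
\end{enumerate}
\end{assump}

Let $\mathcal Q(\beta,B)$ be the class of these references. Conditions (i) and (ii) are the usual parabolic estimates, and every reference as above satisfies Assumption~\ref{ass} for some $B$. By the Chapman--Kolmogorov equation at time $1/2$, they bound $q(0,\cdot\,;1,z)$ and $q(0,x;1,\cdot)$ in $\|\cdot\|_\beta$, which is the smoothness required in \cite{BS}. The case $m=0$ of Theorem~\ref{thm:main} will show that passing to our class does not make the endpoint problem easier.

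The Hilbert distance $d_H(f,f')$ of two positive functions on $\Ss_0$, or on $\Ss_1$, is the essential supremum of $\log(f/f')$ minus its essential infimum. We use the following facts.

\begin{theorem}[\cite{Bir,CGP}]\label{thm:birk}
Under Assumption~\ref{ass}(i), the maps $g\mapsto P_{0,1}(\rho_1/g)|_{\Ss_0}$ and $h\mapsto\widetilde P_{0,1}(\rho_0/h)|_{\Ss_1}$ contract $d_H$ by the factor $\kappa=\tanh(\log B)<1$. There are positive continuous functions $h^\star,g^\star$, unique up to scaling, with $h^\star=P_{0,1}(\rho_1/g^\star)$ and $g^\star=\widetilde P_{0,1}(\rho_0/h^\star)$. The potentials are $\nu_0=\rho_0/h^\star$ and $\nu_1=\rho_1/g^\star$.
\end{theorem}

A \emph{method} first fixes a \emph{grid} $\mathcal T\subset(0,1)$, which may depend on $N$, and then performs $N$ \emph{runs}. For each run it chooses a direction, a starting time in $\mathcal T\cup\{0,1\}$ and a starting point. These choices may be randomized and may depend on earlier runs. The method then observes the forward trajectory, or the reverse trajectory with its weight, at the times of $\mathcal T\cup\{0,1\}$ that the run passes. Here grid time $t$ corresponds to time $1-t$ of the reverse process. Each run is driven by fresh noise, and nothing else about the reference is revealed. The \emph{risk} of a method with output $(\widehat h,\widehat g)$ is
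\[
\sup_{\mathcal Q(\beta,B)}\E\bigl[d_H(\widehat h,h^\star)+d_H(\widehat g,g^\star)\bigr].
\]
Let $\Risk_{N,m}$ be the infimum of the risk over methods with $|\mathcal T|\le2m$, and $\Risk_{N,\infty}$ the infimum for $\mathcal T=(0,1)$. Let $\Risk_N^{\to}$ be the infimum for $\mathcal T=(0,1)$ when only forward runs are allowed.

Constants $C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d,\beta,B,\rho_0,\rho_1$, and in addition on $m$ if $d=2$. We always take $N$ larger than such a constant.

\section{Iterative regression along a grid}\label{sec:alg}

Put $\lambda=\log N$, $p=d/2$ and $w_j=\sum_{0\le i<j}p^i$. Then
\begin{equation}\label{eq:w}
w_{j+1}=1+pw_j,\qquad d_m=d-2+2/w_{m+1},\qquad p^m/w_{m+1}\gtrsim1 .
\end{equation}
In this section $m$ is fixed if $d=2$, and $m\le m^*:=\lceil\log_p\lambda\rceil$ if $d\ge3$. Define
\[
\delta=(\lambda/N)^{1/(2\beta+d_m)},\qquad\theta=(2^{m+1}\delta)^{-1/w_{m+1}},\qquad\ell_j=2^j\theta^{w_j}\delta\quad(0\le j\le m+1).
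\]
Thus $\ell_0=\delta$ and $\ell_{m+1}=1$. From \eqref{eq:w} and $\beta>1$ we get, with a constant $\gamma>0$,
\begin{equation}\label{eq:grid}
\ell_{j+1}\ge2\ell_j,\qquad\ell_m\le N^{-\gamma},\qquad N\delta^d\ge N^\gamma,\qquad
\ell_{j+1}\ell_j^{-d/2}\le2^{1-(p-1)j}\delta^{-d_m/2}.
\end{equation}
Set $t_0=0$ and $t_j=\ell_j^2$ for $j\ge1$. Both processes are observed at the times $t_j$ of their own clocks, so that $\mathcal T=\{t_j,1-t_j:1\le j\le m\}$.

We first estimate $Q_{0,1}f$ for a given bounded $f$, where $(Z,\mathcal Z,Q)$ stands for either $(X,1,P)$ or $(Y,\mathcal Y,\widetilde P)$. Simulate $n$ independent trajectories with $Z_0$ uniform on $U=[-R-2,R+2]^d$. Split them into batches $j=0,\dots,m$ of sizes $n_j=\lfloor n/(2(j+1)^2)\rfloor$. For a dyadic number $r\in\{1,\frac12,\frac14,\dots\}$ and a function $\varphi$, define $\widehat Q_j^r\varphi$ as follows. On each dyadic cube of side $r$ it is the least squares polynomial of degree less than $\beta$ for the pairs
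\[
\bigl(Z^i_{t_j},\ \varphi(Z^i_{t_{j+1}})\,\mathcal Z^i_{t_j,t_{j+1}}\bigr),\qquad i\text{ in batch }j,\quad Z^i_{t_j}\text{ in the cube}.
\]
It is zero if this polynomial is not unique. So $\widehat Q_j^r$ is a linear estimate of $Q_j:=Q_{t_j,t_{j+1}}$.

Let $\delta_j$ be the largest dyadic number not exceeding $\ell_j/\lambda$, and $K_j=\log_2(\delta_j/\delta_0)$. For $j=m,\dots,0$ we construct estimates $\widehat f_j^{\,r}$ of $f_j:=Q_{t_j,1}f$ at all dyadic bandwidths $r\in[\delta_0,\ell_j]$. Start with $\widehat f_m^{\,r}=\widehat Q_m^rf$. Given level $j+1$, decompose its finest estimate into the pieces
\[
D_0=\widehat f_{j+1}^{\,\delta_{j+1}},\qquad
D_k=\widehat f_{j+1}^{\,2^{-k}\delta_{j+1}}-\widehat f_{j+1}^{\,2^{1-k}\delta_{j+1}}\quad(1\le k\le K_{j+1}),
\]
whose sum is $\widehat f_{j+1}^{\,\delta_0}$, and put
\begin{equation}\label{eq:rec}
\widehat f_j^{\,r}=\sum_{k=0}^{K_{j+1}}\widehat Q_j^{\,r_k}D_k,\qquad r_k=r\vee2^k\delta_0 .
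\end{equation}
The final estimate is $\widehat Qf=\widehat f_0^{\,r}$, with the dyadic $r\in(\delta/2,\delta]$.

As in \cite{BS}, we insert this estimate into a truncated Picard iteration. Start from $g\equiv1$. A forward step normalizes $\rho_1/g$ to a probability density $\nu$, estimates $P_{0,1}\nu$ on $\Ss_0$, truncates the estimate to $[1/B,B]$ and calls the result $h$. A reverse step produces a new $g$ on $\Ss_1$ from $\rho_0/h$ in the same way. We alternate these steps $J=1+\lceil\lambda/\log(1/\kappa)\rceil$ times in total. The $i$-th step from the end uses $\lfloor N/(2i^2)\rfloor$ fresh runs, so fewer than $N$ runs are used. The last two iterates form the output $(\widehat h,\widehat g)$.

\section{Convergence analysis}\label{sec:conv}

\subsection{Upper bounds}

\begin{proposition}\label{prop:up}
Let Assumption~\ref{ass} hold and let $N/\lambda^3\le n\le N$. For each bounded measurable $f$, with probability at least $1-N^{-2}$,
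\[
\sup_{[-R,R]^d}|\widehat Qf-Q_{0,1}f|\lesssim\sqrt{N/n}\;\delta^\beta\,\|f\|.
\]
\end{proposition}

\begin{corollary}\label{cor:up}
The method of Section~\ref{sec:alg} has risk $O\bigl((\log N/N)^{\beta/(2\beta+d_m)}\bigr)$.
\end{corollary}

\subsection{Lower bounds}

The next theorem applies to every grid. It bounds the risk in terms of a gap near one end of the time interval.

\begin{theorem}\label{thm:low}
There are $B_0$ and $r_*>0$, depending only on $d,\beta,\rho_0,\rho_1$, such that the following holds for $B\ge B_0$ and $0<r\le r_*$. A method with $N$ runs and grid $\mathcal T$ has risk
\[
\gtrsim\ \min\biggl\{r^\beta,\ \sqrt{\frac{\tau\log(1/r)}{Nr^d}}\biggr\}
\]
in each of these cases:
\begin{enumerate}
\item[(a)] $0<\tau\le4r^2$;
\item[(b)] $4r^2<\tau\le1/2$, and $\mathcal T$ misses at least one of the intervals $(r^2,\tau)$ and $(1-\tau,1-r^2)$;
\item[(c)] $\tau=1$, and the method uses only forward runs.
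\end{enumerate}
\end{theorem}

Together the two bounds determine the minimax risk.

\begin{theorem}\label{thm:main}
Let $\beta>1$ and $B\ge B_0$. Then
\[
\Risk_{N,m}\asymp\Bigl(\frac{\log N}{N}\Bigr)^{\frac{\beta}{2\beta+d_m}}
\qquad\text{and}\qquad
\Risk_N^{\to}\gtrsim\Bigl(\frac{\log N}{N}\Bigr)^{\frac{\beta}{2\beta+d}} .
\]
For $d\ge3$ the first relation holds uniformly in $m\in\{0,1,\dots,\infty\}$. For $d=2$ it holds for each fixed finite $m$, and $\Risk_{N,\infty}=N^{-1/2+o(1)}$.
\end{theorem}

For $m=0$ this is the exponent of \cite{BS}. The logarithm does not appear in \cite{BS}, but it cannot be removed in the present model, where $N$ counts all runs.

\begin{corollary}\label{cor:loglog}
Let $d\ge3$ and $B\ge B_0$. A sequence $m_N$ satisfies $\Risk_{N,m_N}=O(\Risk_{N,\infty})$ if and only if $m_N-\log\log N/\log(d/2)$ is bounded below. An equidistant grid needs at least of order $(N/\log N)^{2/(2\beta+d-2)}$ points to attain the rate $\Risk_{N,\infty}$.
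\end{corollary}

\begin{remark}
The number $m$ counts the time slices used by the method as a whole. Each individual trajectory enters our estimator through two positions and one weight only, so it needs the same storage as in \cite{BS}. The lower bounds concern methods that learn the reference from independent runs. They do not cover methods that evaluate $a$ and $\sigma$ directly, or that reuse the driving noise.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:up}}

We may assume $\|f\|=1$. By (iii), the operators $Q_{s,t}$ have norm at most $e^B$ on bounded functions. By (ii), $\|f_j\|_\beta\le C$ for $j\le m$. Put
\[
A=\sqrt{N/n},\qquad\eps=A\delta^\beta,\qquad\eps_j=\ell_{j+1}\sqrt{\frac{\lambda}{n_j\ell_j^d}},\qquad\overline Q_j=Q_{t_j/2,\,t_j}\quad(j\ge1).
\]
The last inequality in \eqref{eq:grid} and the identity $\sqrt{\lambda/N}=\delta^{\beta+d_m/2}$ give
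\begin{equation}\label{eq:sum}
\sum_{j=0}^m\eps_j\lesssim\eps\sum_{j=0}^m(j+1)2^{-(p-1)j}\lesssim\eps .
\end{equation}

\emph{Localization.} Let $G_j=[-R_j,R_j]^d$, where $R_0=R$ and $R_{j+1}=R_j+2\lambda\ell_{j+1}$. Then $R_m\le R+\frac12$. For the analysis we modify the recursion: at each level we redefine all the $\widehat f_j^{\,r}$ outside $G_j$ to be equal to $u_j$, where
\[
u_m=f_m,\qquad u_j=Q_j\widehat f_{j+1}^{\,\delta_0}\quad(j<m).
\]
By (i) and (iii), with probability at least $1-CNe^{-\lambda^2/C}$ all simulated increments satisfy $|Z^i_{t_{j+1}}-Z^i_{t_j}|\le\lambda\ell_{j+1}$. The bandwidths at a level $j<m$ are at most $\ell_{j+1}$. On this event, the values of level $j$ on $G_j$ therefore use only the values of level $j+1$ on $G_{j+1}$, and the modification does not change the output on $G_0$. So it suffices to study the modified estimates.

\emph{Induction.} We show, for $j=m,\dots,0$ and all dyadic $r\in[\delta_0,\ell_j]$, that $\widehat f_j^{\,r}=u_j+e_j^r+\xi_j^r$ with
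\begin{equation}\label{eq:ind}
\|e_j^r\|\le C_2Ar^\beta,\qquad
\|\xi_j^r\|\le C_1\eps_j\Bigl(\frac{\ell_j}{r}\Bigr)^{d/2}+\frac\eps\lambda,\qquad
\|\overline Q_j\xi_j^r\|\le C_1\eps_j+\frac\eps\lambda .
\end{equation}
The third bound is claimed only for $j\ge1$. We shall choose $C_1\ge1$ first, then $C_2$, and then take $N$ large. The constants $C$ below do not depend on $C_1,C_2$. At level $j$ we condition on the batches with larger index and apply Lemma~\ref{lem:reg}. There are $O(\lambda^3)$ applications in all, so the total probability of failure, including the localization, is less than $N^{-2}$.

For $j=m$, \eqref{eq:ind} follows from Lemma~\ref{lem:reg} with $v\le1=\ell_{m+1}$. Suppose that it holds at all levels above $j$. For $i\ge j$ we have
\[
u_i-f_i=\sum_{l=i+1}^mQ_{t_i,t_l}\bigl(e_l^{\delta_0}+\xi_l^{\delta_0}\bigr),
\]
and $Q_{t_i,t_l}=Q_{t_i,t_l/2}\overline Q_l$. By \eqref{eq:sum} and $m\le\lambda$,
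\begin{equation}\label{eq:u}
\|u_i-f_i\|\le C\bigl(mC_2\lambda^{-\beta}+C_1+m/\lambda\bigr)\eps\le CC_1\eps .
\end{equation}
Write $\ell=\ell_{j+1}$ and $K=K_{j+1}$, so that $K\le C\lambda$ and $2^K\le2\ell/\delta$. Put $D_0'=D_0-f_{j+1}$, and $D_k'=D_k$ for $k\ge1$. The term $u_{j+1}$ cancels in $D_k$ for $k\ge1$. From \eqref{eq:ind}, \eqref{eq:u} and $A\le\lambda^{3/2}$ we get, for large $N$,
\begin{equation}\label{eq:strong}
\|D_k'\|\le\lambda^d\bigl(\ell^\beta+2^{kd/2}\eps\bigr).
\end{equation}
Since $t_{j+1}/2-t_j\ge\ell^2/4$, condition (ii) and the third bound in \eqref{eq:ind} also give
\begin{equation}\label{eq:weak}
\|Q_jD_k'\|_\beta\le C\ell^{-\beta}\|\overline Q_{j+1}D_k'\|
\le CA\bigl(C_2\lambda^{-\beta}2^{-k\beta}+C_12^{-K\beta}\bigr).
\end{equation}
On $G_j$ the recursion \eqref{eq:rec} reads
\[
\widehat f_j^{\,r}=\widehat Q_j^{\,r}f_{j+1}+\sum_{k=0}^K\widehat Q_j^{\,r_k}D_k' .
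\]
Apply Lemma~\ref{lem:reg} to each term. The main terms add up to $u_j$. Let $e_j^r$ be the sum of the bias terms and $\xi_j^r$ the sum of the noise terms. As $r_k\le2^kr$, \eqref{eq:weak} yields
\begin{equation}\label{eq:bias}
\|e_j^r\|\le CAr^\beta\bigl(1+C_2\lambda^{1-\beta}+C_1\bigr).
\end{equation}
For the noise we use $v\le C\ell$ in the first term and \eqref{eq:strong} in the others. Since $r_k\ge r$ and $r_k\ge2^k\delta_0$,
\[
\|\xi_j^r\|\le C\bigl(1+\lambda^{d+1}\ell^{\beta-1}\bigr)\,\ell\sqrt{\frac{\lambda}{n_jr^d}}
+C\lambda^{d+1}\eps\sqrt{\frac{\lambda}{n_j\delta_0^d}} .
\]
The same bound, with $\ell_j$ in place of $r$ on the right, holds for $\|\overline Q_j\xi_j^r\|$. By \eqref{eq:grid}, $\ell^{\beta-1}\le N^{-\gamma(\beta-1)}$ and $n_j\delta_0^d\ge N^{\gamma/2}$. Hence both noise bounds in \eqref{eq:ind} hold with $C_1=2C$. By \eqref{eq:bias}, the bias bound holds with $C_2=2C(1+C_1)$. This completes the induction.

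At level $0$, with $r\in(\delta/2,\delta]$, the bounds \eqref{eq:sum}--\eqref{eq:u} give $\|\widehat f_0^{\,r}-f_0\|\lesssim\eps$. \qed

\subsection{Proof of Corollary~\ref{cor:up}}

In each step $\nu$ is a probability density bounded by a constant. Its exact image takes values in $[1/B,B]$ on the opposite support, by (i). Truncation therefore does not increase the uniform error, and the error in $d_H$ is at most $2B$ times the uniform error. Let $E_i$ be the distance of the $i$-th iterate from the end to $h^\star$ or $g^\star$, as appropriate. We apply Proposition~\ref{prop:up} conditionally on the earlier steps. Together with Theorem~\ref{thm:birk} it gives, with probability at least $1-JN^{-2}$,
\[
E_i\le\kappa E_{i+1}+Ci\delta^\beta,\qquad i=1,\dots,J.
\]
Since $E_i\le4\log B$ always, $\E[E_1+E_2]\lesssim\delta^\beta+\kappa^{J-1}+JN^{-2}\lesssim\delta^\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

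In this proof the constants do not depend on $B$ or $m$. Let $H_t$ be the semigroup of Brownian motion. Objects belonging to the Brownian reference carry the index $\circ$, and all initial potentials are normalized to have integral one. The function $g_\circ=H_1\nu_0^\circ$ is positive, real analytic and not constant. So there is an interior point $z^*$ of $\Ss_1$ with $\mathbf n:=\nabla\log g_\circ(z^*)\ne0$.

Let $0<\eta\le r^\beta$. We choose a smooth vector field $\psi$ with compact support in the open unit ball, and an amplitude $\varkappa$, as follows.
\begin{itemize}
\item In cases (a) and (b): $\dv\psi=0$, $\phi:=\mathbf n\cdot\psi\not\equiv0$, and $\varkappa=\eta$. One can take $\psi=(\partial_{\mathbf n'}u)\mathbf n-(\partial_{\mathbf n}u)\mathbf n'$, with a bump function $u$ and a unit vector $\mathbf n'\perp\mathbf n$.
\item In case (c): $\phi:=\dv\psi\not\equiv0$, and $\varkappa=\eta r$.
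\end{itemize}
Let $z_1,\dots,z_M$ be the points of $z^*+\Gamma r\mathbb Z^d$ within distance $\varrho$ of $z^*$. The constants $\Gamma\ge2$ and $\varrho>0$ are fixed in Lemma~\ref{lem:sep}, and then $M\asymp r^{-d}$. Take a probability density $\chi\in C_c^\infty(1,2)$. For $\omega\in\{0,1\}^M$ put
\[
b_k(s,y)=\varkappa r^{-2}\chi(s/r^2)\,\psi\Bigl(\frac{y-z_k}{r}\Bigr),\qquad b_\omega=\sum_{k=1}^M\omega_kb_k,
\]
and consider the reference $dX_t=-b_\omega(1-t,X_t)\,dt+dW_t$. Its reverse process has drift $b_\omega$, and $c_\omega=\dv b_\omega$. Both vanish for $s\notin[r^2,2r^2]$. The $b_k$ have disjoint supports, so
\begin{equation}\label{eq:coef}
\|\nabla^lb_\omega(s,\cdot)\|+\|\nabla^lc_\omega(s,\cdot)\|\le C_l\,\eta\,r^{-2-l},\qquad l\ge0 .
\end{equation}
We write $q_\omega,h_\omega,g_\omega,\nu_0^\omega$ for the objects belonging to this reference.

In cases (a) and (b) all weights equal one, and the forward and reverse processes are both Brownian motions with divergence-free drift. The construction can thus be carried out equally well at the other end of the time interval, with $h^\star$ in the role of $g^\star$. In case (b) we may therefore assume that $\mathcal T$ misses $(1-\tau,1-r^2)$.

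\begin{lemma}\label{lem:class}
For small $r$, these references belong to $\mathcal Q(\beta,B_0)$ for a constant $B_0$, and
\[
|q_\omega(0,x;1,z)-q_\circ(0,x;1,z)|\le C\eta,\qquad x,z\in\R^d.
\]
\end{lemma}

\begin{proof}
Let $Q$ be $P$ or $\widetilde P$. It is generated by $\frac12\Delta+V_u$, where the first order operator $V_u$ has coefficients satisfying \eqref{eq:coef} and vanishes outside a time interval $I$ of length $r^2$. Put $|f|_l=\sum_{i\le l}r^i\|\nabla^if\|$. After rescaling space by $r$ and time by $r^2$, the coefficients and their derivatives are $O(\eta/r)=O(1)$. For $t-s\le4r^2$, the classical estimates for parabolic equations with smooth bounded coefficients \cite{Fri} therefore give a Gaussian upper bound for the kernel, as well as
\[
\|\nabla^lQ_{s,t}f\|\le C_l(t-s)^{-l/2}\|f\|,\qquad|Q_{s,t}f|_l\le C_l|f|_l .
\]
A general $Q_{s,t}$ is an operator of this kind composed on both sides with heat operators. Hence the Gaussian bound and the second inequality hold for all $s<t$.

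For $t-s\le4r^2$, (ii) follows from the first inequality by interpolation. Let $t-s>4r^2$. If $I$ misses the first quarter of $[s,t]$, then $Q_{s,t}$ is $H_{(t-s)/4}$ applied after a bounded operator, and (ii) follows. Otherwise $t-u\ge(t-s)/2$ for $u\in I$, and we use Duhamel's formula
\begin{equation}\label{eq:duh}
Q_{s,t}f=H_{t-s}f+\int_s^tQ_{s,u}V_uH_{t-u}f\,du .
\end{equation}
By \eqref{eq:coef}, the integral has $|\cdot|_l$-norm at most $C_l\eta(t-s)^{-1/2}\|f\|$. Since $\|F\|_\beta\le Cr^{-\beta}|F|_{\lceil\beta\rceil}$ and $\eta\le r^\beta$, this proves (ii).

For $Q=\widetilde P$, \eqref{eq:duh} also gives $\|\widetilde P_{0,1}f-H_1f\|\le C\eta\|f\|_{L^1}$. This is the stated bound on $q_\omega-q_\circ$, and it implies the lower bound in (i). Finally, the integral in (iii) is at most $C\eta r^{-2}\min(r^2,t-s)\le C\sqrt{t-s}$.
\end{proof}

\begin{lemma}\label{lem:sep}
For suitable $\Gamma,\varrho$ and small $r$, we have $d_H(g_\omega,g_{\omega'})\gtrsim\eta$ whenever $\omega\ne\omega'$.
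\end{lemma}

\begin{proof}
By Lemma~\ref{lem:class} and Theorem~\ref{thm:birk} with $B=B_0$,
\[
d_H(h_\omega,h_\circ)\le\kappa\,d_H(g_\omega,g_\circ)+C\eta,
\]
and the same holds with $g$ and $h$ exchanged. So both distances are $O(\eta)$, and $\|\nu_0^\omega-\nu_0^\circ\|_{L^1}=O(\eta)$. Let $\varrho$ be so small that the ball $\mathsf B=\{|z-z^*|\le2\varrho\}$ lies in the interior of $\Ss_1$. On $\mathsf B$ the function $\bar g_\omega=H_1\nu_0^\omega$ satisfies
\begin{equation}\label{eq:gbar}
\nabla\log\bar g_\omega=\nabla\log g_\circ+O(\eta)=\mathbf n+O(\varrho+\eta).
\end{equation}
Here and below the implied constants do not depend on $\Gamma,\varrho$.

By \eqref{eq:duh}, $g_\omega=\bar g_\omega+\int_{r^2}^{2r^2}\widetilde P_{0,u}F_u\,du$, where $F_u=(b_\omega\cdot\nabla+c_\omega)H_{1-u}\nu_0^\omega$ and $|F_u|_1\le C\eta r^{-2}$. A second application of \eqref{eq:duh} shows that replacing $\widetilde P_{0,u}$ by $H_u$ changes the integral by $O(\eta^2/r)$. Next, the value and gradient of $H_{1-u}\nu_0^\omega$ at $y$ differ from those of $\bar g_\omega$ at $z$ by $O(|y-z|+r^2)$. Freezing them changes the integral by $O(\eta r)$. For $z\in\mathsf B$ we obtain
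\[
\frac{g_\omega(z)}{\bar g_\omega(z)}=1+\int_{r^2}^{2r^2}\Bigl(H_u[b_\omega(u,\cdot)]\cdot\nabla\log\bar g_\omega+H_u[c_\omega(u,\cdot)]\Bigr)(z)\,du+O(\eta r+\eta^2/r).
\]
In cases (a) and (b), $c_\omega=0$. In case (c), the term with $b_\omega$ is $O(\eta r)$. In all cases, by \eqref{eq:gbar},
\begin{equation}\label{eq:exp}
\log\frac{g_\omega(z)}{\bar g_\omega(z)}=\eta\sum_k\omega_k\Psi\Bigl(\frac{z-z_k}{r}\Bigr)+O\bigl(\eta(\varrho+r+r^{\beta-1})\bigr),\qquad\Psi=\int\chi(u)H_u\phi\,du .
\end{equation}
The Schwartz function $\Psi$ is not zero, because its Fourier transform is that of $\phi$ times a positive function. Choose $y,y'$ with $c_0:=\Psi(y)-\Psi(y')>0$, and then $\Gamma$ such that
\[
\sum_{x\in\Gamma\mathbb Z^d\setminus\{0\}}\bigl(|\Psi(y+x)|+|\Psi(y'+x)|\bigr)\le c_0/4 .
\]
Suppose that $\omega_k\ne\omega_k'$. Between the points $z_k+ry$ and $z_k+ry'$, the function $\log(\bar g_\omega/\bar g_{\omega'})$ changes by $O(\eta r)$, by \eqref{eq:gbar}. By \eqref{eq:exp}, the values of $\log(g_\omega/g_{\omega'})$ at these points therefore differ by at least $\frac34c_0\eta-C\eta(\varrho+r+r^{\beta-1})$. This exceeds $c_0\eta/2$ for small $\varrho$ and $r$.
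\end{proof}

Let $\omega^k$ be $\omega$ with its $k$-th coordinate flipped.

\begin{lemma}\label{lem:kl}
Let $\mathsf P_\omega$ be the law of the observations from one permitted run, with arbitrary starting time and starting point. Then $\sum_k\KL(\mathsf P_\omega\|\mathsf P_{\omega^k})\le C\eta^2/\tau$.
\end{lemma}

\begin{proof}
In cases (a) and (b) the weights equal one, and in case (c) they are not observed. By Girsanov's theorem the sum is therefore at most
\[
\frac12\int\Bigl\|\sum_k|b_k(s,\cdot)|^2\Bigr\|\,ds\le C\varkappa^2/r^2 .
\]
This settles (a) and (c).

In case (b), no observation is made and no run starts at a reverse time in $(r^2,\tau)$. Revealing the positions at the two ends of this interval can only increase the divergence. By the Markov property, it then suffices to treat the transition across the interval from a fixed point. It consists of the perturbed part $[r^2,2r^2]$ and a free Brownian part of length $v=\tau-2r^2\ge\tau/2$.

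By joint convexity of $\KL$ we may fix the driving Brownian path on the perturbed part. After subtracting this path, the equation is an ordinary differential equation with a divergence-free vector field. Its flow $\Phi_\omega$ across the perturbed part, in the direction of the run, is thus a volume preserving diffeomorphism. Put $\Theta_k=\Phi_{\omega^k}^{-1}\circ\Phi_\omega$, and let $(y_s)$ be the $\omega$-trajectory from $y$, indexed by reverse time. The time integral of the Lipschitz constant of $b_{\omega^k}$ is $O(\eta/r)=O(1)$. Gronwall's inequality, applied from either end, bounds both $|\Phi_{\omega^k}(y)-\Phi_\omega(y)|$ and $|\Theta_k(y)-y|$ by $C\int|b_k(s,y_s)|\,ds$. As the supports are disjoint,
\begin{equation}\label{eq:flow}
\sum_k\bigl(|\Phi_{\omega^k}(y)-\Phi_\omega(y)|+|\Theta_k(y)-y|\bigr)\le C\eta\qquad\text{for every }y .
\end{equation}

A reverse run meets the perturbed part first. From $y$ it arrives with the law $\mathcal N(\Phi_\omega(y),vI_d)$. The sum of the divergences is $\sum_k|\Phi_{\omega^k}(y)-\Phi_\omega(y)|^2/(2v)\le C\eta^2/v$.

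A forward run meets the free part first. From $x$ it arrives at $\Phi_\omega(\Xi)$, where $\Xi\sim\mathcal N(x,vI_d)$. If $\mathsf g$ is the density of $\Xi$, then $\Phi_\omega(\Xi)$ has density $\mathsf g\circ\Phi_\omega^{-1}$, because volume is preserved. The $k$-th divergence is therefore $-\E\Lambda_k$, where
\[
\Lambda_k=\log\frac{\mathsf g(\Theta_k(\Xi))}{\mathsf g(\Xi)},\qquad\E e^{\Lambda_k}=1 .
\]
By \eqref{eq:flow}, $\sum_k|\Lambda_k|\le\Lambda:=C\eta(|\Xi-x|+\eta)/v$. Since $\eta\le\sqrt v$,
\[
-\sum_k\E\Lambda_k=\sum_k\E\bigl[e^{\Lambda_k}-1-\Lambda_k\bigr]\le\E\bigl[\Lambda^2e^\Lambda\bigr]\le C\eta^2/v .\qedhere
\]
\end{proof}

Now let $\PP_\omega$ be the law of all choices and observations of the method. Lemma~\ref{lem:kl} is uniform in the choices, so the chain rule gives
\[
\sum_k\KL(\PP_\omega\|\PP_{\omega^k})\le CN\eta^2/\tau .
\]
Take $\eta=\min\{r^\beta,c_1\sqrt{\tau\log(1/r)/(Nr^d)}\}$, with a constant $c_1$ so small that the right-hand side is at most $\frac14M\log M$. Let $\widehat\omega$ minimize $d_H(\widehat g,g_\omega)$. By Lemma~\ref{lem:test}, $\PP_\omega(\widehat\omega\ne\omega)\ge\frac12$ for some $\omega$. On this event $d_H(\widehat g,g_\omega)\ge\frac12d_H(g_{\widehat\omega},g_\omega)\gtrsim\eta$, by Lemma~\ref{lem:sep}. \qed

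\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:loglog}}

The upper bound is Corollary~\ref{cor:up}. If $d\ge3$ and $m^*<m\le\infty$, we use the method for $m^*$. Since $d_{m^*}-d_m\le2/\lambda$, this costs only a constant factor.

For the lower bound let $\delta=(\lambda/N)^{1/(2\beta+d_m)}$, and suppose first that $m$ is finite. Put $x_j=\delta^{1-w_j/w_{m+1}}$. By \eqref{eq:w},
\[
\delta=x_0<x_1<\dots<x_{m+1}=1,\qquad x_{j+1}^2/x_j^d=\delta^{-d_m},\qquad\log(1/x_m)\gtrsim\lambda .
\]
The intervals $(x_j^2/2,x_{j+1}^2/2)$, $0\le j\le m$, and their images under $t\mapsto1-t$ are $2m+2$ disjoint sets. A grid with at most $2m$ points misses one of them. For the corresponding $j$, case (a) or (b) of Theorem~\ref{thm:low} applies with $r^2=x_j^2/2$ and $\tau=x_{j+1}^2/2$. As $r\gtrsim\delta$ and $\tau/r^d\ge\delta^{-d_m}$, the risk is
\[
\gtrsim\min\bigl\{\delta^\beta,\ \delta^{-d_m/2}\sqrt{\lambda/N}\bigr\}=\delta^\beta .
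\]
For $m=\infty$ use case (a) with $r=\delta$ and $\tau=r^2$. When $d=2$ this gives $\Risk_{N,\infty}\gtrsim\sqrt{\lambda/N}$, while $\Risk_{N,\infty}\le\Risk_{N,m}$ for every $m$. For $\Risk_N^\to$ use case (c) with $r=(\lambda/N)^{1/(2\beta+d)}$. This proves Theorem~\ref{thm:main}.

For $d\ge3$ the theorem shows that $\Risk_{N,m}/\Risk_{N,\infty}$ is bounded if and only if $\lambda/w_{m+1}$ is bounded. Since $w_{m+1}\asymp(d/2)^m$, the first claim of the corollary follows. For an equidistant grid with $L\ge2$ steps, apply Theorem~\ref{thm:low} with $\tau=1/L$ and $r=(\lambda/(LN))^{1/(2\beta+d)}$. The risk is $\gtrsim r^\beta$, and $r^\beta=O(\Risk_{N,\infty})$ forces $L\gtrsim(N/\lambda)^{2/(2\beta+d-2)}$. \qed

\appendix

\section{Uniform bounds for one regression step}

We keep the notation of the proof of Proposition~\ref{prop:up}. The first two bounds below are the standard ones for local polynomial regression, cf.\ \cite{Tsy}. The third expresses the averaging of the noise by the diffusion.

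\begin{lemma}\label{lem:reg}
Let $0\le j\le m$, let $r\in[\delta_0,\ell_m]$ be dyadic, and let $\varphi$ be a fixed bounded measurable function. Put $v=\min(\|\varphi\|,\ell_{j+1}\|\varphi\|_\beta)$, where the second entry may be infinite. With probability at least $1-N^{-3}$, we have $\widehat Q_j^r\varphi=Q_j\varphi+e+\xi$ on $G_j$, where $e$ and $\xi$ vanish outside $G_j$ and
\[
\|e\|\le Cr^\beta\|Q_j\varphi\|_\beta,\qquad
\|\xi\|\le Cv\sqrt{\frac{\lambda}{n_jr^d}},\qquad
\|\overline Q_j\xi\|\le Cv\sqrt{\frac{\lambda}{n_j(r\vee\ell_j)^d}} .
\]
The last bound is claimed for $j\ge1$.
\end{lemma}

\begin{proof}
By (iii), the integrals of the kernel of $Q_{s,t}$ in either variable lie in $[e^{-B},e^B]$, and the transition density of $Z$ is within a factor $e^{\pm B}$ of this kernel. By (i) and $t_m\le N^{-2\gamma}$, the density of $Z_{t_j}$ is therefore bounded above and below by positive constants on $[-R-1,R+1]^d$. This set contains all cubes of side $r$ that meet $G_j$.

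We have $n_jr^d\ge N^{\gamma/2}$. By Bernstein's inequality and a union bound, with probability at least $1-N^{-4}$ each of these cubes contains at most $Cn_jr^d$ design points, and the Gram matrix of the monomials rescaled to the cube has smallest eigenvalue at least $n_jr^d/C$. Condition on such a design. On $G_j$ the fit to responses $y_i$ is $\sum_i\pi_i(x)y_i$. The weights $\pi_i$, which we set to zero outside $G_j$, reproduce polynomials of degree less than $\beta$. Each is supported in the cube of $Z^i_{t_j}$, and
\[
|\pi_i|\le\frac{C}{n_jr^d},\qquad\sum_i|\pi_i|\le C .
\]
On $G_j$ define
\[
e=\sum_i\pi_i\,Q_j\varphi(Z^i_{t_j})-Q_j\varphi,\qquad\xi=\sum_i\pi_i\zeta_i,\qquad
\zeta_i=\varphi(Z^i_{t_{j+1}})\mathcal Z^i_{t_j,t_{j+1}}-Q_j\varphi(Z^i_{t_j}).
\]
Taylor's formula gives the bound on $e$.

Given the design, the $\zeta_i$ are independent and centered. Each response is bounded by $e^B\|\varphi\|$. By (iii), it also differs from $\varphi(Z^i_{t_j})$ by at most $C\|\varphi\|_\beta(|Z^i_{t_{j+1}}-Z^i_{t_j}|+\ell_{j+1})$. By (i), $\zeta_i$ is thus sub-Gaussian with scale $Cv$. Each coefficient of the polynomial $\xi$ on a cube, in the rescaled monomials, is then sub-Gaussian with scale $Cv(n_jr^d)^{-1/2}$. A union bound gives the estimate for $\|\xi\|$.

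For $j\ge1$ we have $\overline Q_j\xi=\sum_i(\overline Q_j\pi_i)\zeta_i$. Here $\sum_i|\overline Q_j\pi_i|\le C$, and (i) gives
\[
|\overline Q_j\pi_i|\le C\ell_j^{-d}\|\pi_i\|_{L^1}\le C/(n_j\ell_j^d).
\]
So $\overline Q_j\xi(x)$ is sub-Gaussian with scale $Cv(n_j\ell_j^d)^{-1/2}$ for every $x$. Take a union bound over a net of $U$ whose mesh is a sufficiently large negative power of $N$. The bound extends to $U$, because $\|\overline Q_j\xi\|_\beta\le C\ell_j^{-\beta}\|\xi\|$ by (ii). Outside $U$, (i) gives $|\overline Q_j\xi|\le Ce^{-1/(Ct_m)}\|\xi\|$. This proves the last estimate for $r\le\ell_j$. For $r>\ell_j$ it follows from $\|\overline Q_j\xi\|\le e^B\|\xi\|$.
\end{proof}

\section{A testing inequality on the hypercube}

The following variant of Fano's inequality requires a bound only on sums of divergences, which is what adaptive designs allow.

\begin{lemma}\label{lem:test}
Let $M>16$, and let the probability measures $\PP_\omega$, $\omega\in\{0,1\}^M$, satisfy
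\[
\sum_k\KL(\PP_\omega\|\PP_{\omega^k})\le\tfrac14M\log M\qquad\text{for all }\omega.
\]
Then every estimator $\widehat\omega$ satisfies $\max_\omega\PP_\omega(\widehat\omega\ne\omega)\ge\frac12$.
\end{lemma}

\begin{proof}
Suppose that $\PP_\omega(\widehat\omega=\omega)>\frac12$ for all $\omega$, and put $p_{\omega,k}=\PP_{\omega^k}(\widehat\omega=\omega)$. The data processing inequality for the event $\{\widehat\omega=\omega\}$ gives
\[
\KL(\PP_\omega\|\PP_{\omega^k})\ge\tfrac12\log(1/p_{\omega,k})-\log2 .
\]
Moreover, $\sum_{\omega,k}p_{\omega,k}=\sum_\omega\sum_k\PP_\omega(\widehat\omega=\omega^k)\le2^M$, so the average of the $p_{\omega,k}$ is at most $1/M$. By Jensen's inequality, the average divergence is at least $\frac12\log M-\log2>\frac14\log M$. This contradicts the assumption.
\end{proof}

\end{document}
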